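\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumptions}[theorem]{Assumptions}
\def\RR{\mathbb{R}}
\def\ones{\mathbf{1}}
\def\cO{\mathcal{O}}
\def\cM{\mathcal{M}}
\DeclareMathOperator{\rank}{rank}

\title{Descent from Every Point of the Loss Surface\\ of Deep and Wide Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a network trained on $N$ samples which has a hidden layer of at least $N-1$ units, followed by layers of non-increasing width. Nguyen and Hein proved that its non-degenerate critical points of full rank are globally optimal. We prove a theorem with no exceptional points: from every parameter, a path of non-increasing loss leads to a global minimum whenever one exists. The wide layer may be at any depth. The activation may be sigmoid, tanh, softplus, GELU, SiLU, ELU or leaky ReLU, and it may be ReLU if the earlier hidden layers have at least two units. With one more unit and mild conditions on the other widths, all sublevel sets are connected. We also prove a converse. For inputs in general position, the architectures of Nguyen and Hein, with the input allowed as the wide layer, are exactly those which have no spurious valleys for all labels and all activations in their class.
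\end{abstract}

\section{Introduction}

Training a neural network is a non-convex problem. Already a single neuron can have exponentially many local minima \citep{Auer96} and can be NP-hard to train \citep{Sima02}. Nevertheless, local search meets few obstacles on large networks \citep{Goodfellow15}, and one would like to know which features of the architecture account for this.

One such feature is a layer that is about as wide as the training set is large. Building on \citet{Gori92} and \citet{Yu95}, \citet{NH17} showed that such a layer, followed by a pyramid, makes a critical point globally optimal if it satisfies a non-degeneracy condition and a rank condition. Suboptimal local minima do occur among the remaining points \citep{Petzka21,Ding19}. The appropriate question is therefore whether one can always leave them without increasing the loss, that is, whether there are spurious valleys \citep{Freeman17,Venturi19}. Spurious valleys have been excluded for one hidden layer, for networks in which every hidden layer is wide, and, for activations like leaky ReLU, when the first hidden layer is wide. For a single wide layer at arbitrary depth, the results we know need a perturbation of the starting point or exclude only some kinds of valleys.

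In this paper we answer the question for the whole setting of Nguyen and Hein, and for further activations that need not be smooth or monotone. We show that every parameter can be deformed, without changing any prediction on the training set, into one from which the predictions can be steered along an arbitrary path. This gives descent from every point and, under slightly stronger conditions, connected sublevel sets. The main new step is a way to move through parameters at which the lower layers map different samples to the same feature vector. We then show that neither the width nor the pyramid can be relaxed, which turns the sufficient condition of Nguyen and Hein into a characterization.

\section{Feedforward Networks and Their Valleys}

We use the notation of \citet{NH17}. Let $[a]=\{1,\dots,a\}$, and for layer indices let $[a,b]=\{a,\dots,b\}$. The inputs are the rows $x_1,\dots,x_N$ of $X\in\RR^{N\times d}$, where $N\ge2$. The network has $L\ge 2$ layers, widths $n_0=d,n_1,\dots,n_L=m$ and parameters $\theta=(W_l,b_l)_{l=1}^L$ with $W_l\in\RR^{n_{l-1}\times n_l}$ and $b_l\in\RR^{n_l}$. With $\sigma$ applied entrywise and $\ones$ denoting a vector of ones,
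\[
F_0=X,\qquad G_l=F_{l-1}W_l+\ones b_l^T,\qquad F_l=\sigma(G_l).
\]
The objective is $\Phi(\theta)=\Lambda(G_L(\theta))$ for a function $\Lambda:\RR^{N\times m}\to\RR$. This covers linear output layers as well as the objective of Nguyen and Hein,
\begin{equation}\label{eq:nh}
\Lambda(G)=\sum_{i,j}\ell\big(\sigma(G_{ij})-Y_{ij}\big).
\end{equation}
In the differentiable case, backpropagation gives for $\Delta_l=\partial\Phi/\partial G_l$
\begin{equation}\label{eq:bp}
\Delta_l=(\Delta_{l+1}W_{l+1}^T)\circ\sigma'(G_l),\qquad
\nabla_{W_l}\Phi=F_{l-1}^T\Delta_l,\qquad \nabla_{b_l}\Phi=\Delta_l^T\ones ,
\end{equation}
where $\circ$ is the entrywise product. We write $A^+$ for the pseudoinverse of $A$.

Paths are always continuous, and two points are \emph{joined in} a set if a path in that set connects them. A \emph{fiber} is a set $\{\theta: G_L(\theta)=H\}$; the loss is constant on it. A \emph{spurious valley} is a path component of a sublevel set $\{\Phi\le\alpha\}$ on which the infimum of $\Phi$ exceeds $\inf\Phi$.

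\section{Main Result}

We review what is known and then state and discuss the main theorem. Its proof is given in Section~\ref{sec:proof}.

\subsection{Previous Work}

The condition on the architecture is that, for some $k$,
\begin{equation}\label{eq:arch}
n_k\ge N-1\qquad\text{and}\qquad n_{k+1}\ge n_{k+2}\ge\dots\ge n_L .
\end{equation}
By the \emph{analytic setting} we mean the following hypotheses of Nguyen and Hein. The inputs are distinct. The objective is \eqref{eq:nh}, where $\ell\in C^2$ and every critical point of $\ell$ is a global minimum. The activation is analytic and strictly increasing, and it is either bounded, or decays exponentially at $-\infty$ and grows at most linearly at $+\infty$.

\begin{theorem}[{\citealp[Theorem 3.8]{NH17}}]\label{th:nh}
In the analytic setting, let \eqref{eq:arch} hold for some $k\in[L-1]$. A critical point of $\Phi$ is a global minimum if
\begin{enumerate}
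\item the Hessian with respect to the layers in some set $\mathcal I$, with $k+1\in\mathcal I\subseteq[k+1,L]$, is non-singular, and
\item $\rank W_l=n_l$ for all $l\in[k+2,L]$.
\end{enumerate}
\end{theorem}

The closest later results for a wide layer at arbitrary depth are the following.
\begin{itemize}
\item \citet{Petzka21} find a non-increasing path to a global minimum after an arbitrarily small perturbation of the starting point. They treat scalar output, squared loss and bounded, increasing, analytic activations.
\item \citet{Li18} exclude compact suboptimal basins for continuous activations that are monotone above the wide layer. As they point out, this is weaker than excluding spurious valleys.
\item \citet{Nguyen19} proves that every component of a \emph{strict} sublevel set $\{\Phi<\alpha\}$ approaches $\inf\Phi$. He assumes $n_k\ge N$, $n_{k+1}>\dots>n_L$, and that $\sigma$ is a bijection of $\RR$ with linearly independent shifts. No activation of the analytic setting is such a bijection, and neither is ReLU.
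\item \citet{Lin20} exclude spurious valleys with non-empty interior when the last hidden layer is wide.
\end{itemize}
These properties do not imply descent from every point. For example, every component of a strict sublevel set of $\exp(u^2(e^{-v}-u^2))$ approaches the infimum, and descent is possible whenever $u\neq0$, yet the line $u=0$ is a spurious valley.

Spurious valleys are known to be absent for one wide hidden layer \citep{Venturi19} and for deep networks whose hidden layers are all wide \citep{Nguyen19,Lederer20}. With a single wide layer in a deep network, the best connectivity result we know is that of \citet{Nguyen21}. It requires $n_1\ge N+1$, $n_2>\dots>n_L$, and the bijective activations above.

\subsection{Main Theorem and Discussion}

\begin{assumptions}\label{ass}
\begin{enumerate}
\item The inputs $x_1,\dots,x_N$ are distinct.
\item Either $\sigma(t)=\max\{t,\alpha t\}$ with $0\le\alpha<1$ (ReLU or leaky ReLU), or $\sigma$ has both of the following properties.
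\begin{enumerate}
\item $\RR$ is a finite union of closed intervals of positive length, on each of which $\sigma$ agrees with a non-constant function analytic near that interval. At least one of these functions is not a polynomial.
\item There is a non-empty open interval $J$ such that every $t\in\RR$ lies in an interval $I$ on which $\sigma$ is strictly monotone and for which $\sigma(I)\supseteq J$.
\end{enumerate}
\item $\Lambda$ is continuous, and any two matrices are the starting points of two paths with a common endpoint along which $\Lambda$ is non-increasing.
\end{enumerate}
\end{assumptions}

\begin{lemma}\label{lem:examples}
The analytic setting satisfies Assumptions~\ref{ass}. The second assumption also holds for ELU, GELU, SiLU and the sine, and the third for every convex $\Lambda$.
\end{lemma}
\begin{proof}
An activation of the analytic setting is non-constant and bounded on $(-\infty,0]$, so it is not a polynomial. For these activations and for ELU, (b) holds with $I=\RR$. GELU and SiLU decrease strictly from the limit $0$ to a negative minimum and then increase strictly to $\infty$, so we take $J=(\min\sigma,0)$. For the sine we take $J=(-1,1)$.

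A continuous quasi-convex function on a segment is non-increasing from either end to a minimizer on that segment. This settles convex $\Lambda$. In the analytic setting $\ell$ is quasi-convex, since an interior maximum on an interval that exceeds both end values would be a non-optimal critical point. Thus each term of \eqref{eq:nh} is quasi-convex in $G_{ij}$, and we argue entry by entry.
\end{proof}

As motivation, we first determine which points Theorem~\ref{th:nh} covers. Its second condition turns out to be redundant, and its first can hold only for very special architectures.

\begin{proposition}\label{prop:nondeg}
In the analytic setting, let \eqref{eq:arch} hold for some $k\in[L-1]$. Every critical point satisfying condition 1 of Theorem~\ref{th:nh} is a global minimum and satisfies
\begin{equation}\label{eq:ranks}
\rank[F_k,\ones]=N,\qquad \rank W_l=n_l\quad\text{for } l\in[k+2,L].
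\end{equation}
Such a point can exist only if $n_k=N-1$ and $n_{k+1}=\dots=n_L$.
\end{proposition}
\begin{proof}
Freeze the layers outside $\mathcal I$. Non-degeneracy of a critical point does not depend on the choice of smooth local coordinates, and it fails if $\Phi$ is invariant under translation along some direction. Adding a kernel vector of $[F_k,\ones]$ to the weights and bias of a unit in layer $k+1$ is such a translation. Hence $[F_k,\ones]$ is injective. So it is square and invertible, and $G_{k+1}$ can replace $(W_{k+1},b_{k+1})$ as a coordinate.

Suppose that $G_l$, together with the layers of $\mathcal I$ above $l$, forms a coordinate system. If $\sigma'$ vanished at an entry of $G_l$, then so would $\sigma''$, by monotonicity, and the corresponding row of the Hessian would be zero. So $F_l$ can replace $G_l$. For $l<L$ consider the translation $F_l\mapsto F_l+t\ones v^T$ with $v\ne0$. If $l+1\in\mathcal I$, it is compensated by $b_{l+1}\mapsto b_{l+1}-tW_{l+1}^Tv$. If $W_{l+1}^Tv=0$, it needs no compensation. Therefore $l+1\notin\mathcal I$ and $\rank W_{l+1}=n_l\ge n_{l+1}$. Thus $W_{l+1}$ is square and invertible, and $G_{l+1}$ can replace $F_l$. By induction $F_L$ is a coordinate system, so $\ell'(F_L-Y)=0$ and the point is a global minimum.
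\end{proof}

Our main theorem says that every parameter can be brought to the form \eqref{eq:ranks} at no cost in loss.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass} hold. Suppose that \eqref{eq:arch} holds for some $k\in[L-1]$, or for $k=0$ with $\rank[X,\ones]=N$. If $\sigma$ is ReLU, suppose also that $n_l\ge2$ for $1\le l<k$.
\begin{enumerate}
\item Every $\theta$ is joined in its fiber to a point $\theta'$ satisfying \eqref{eq:ranks}, such that every path in $\RR^{N\times m}$ starting at $G_L(\theta)$ is the image under $G_L$ of a path starting at $\theta'$.
\item From every $\theta$ there is a path along which $\Phi$ is non-increasing and which ends at a global minimum. If $\Phi$ has no minimum, there is a non-increasing path, defined on $[0,\infty)$, along which $\Phi$ tends to $\inf\Phi$. In both cases $\inf\Phi=\inf\Lambda$.
\item Suppose in addition that $n_k\ge N$, that $n_l\ge2$ for $1\le l<k$, and that $k=L-1$ or $n_{L-1}>m$. Then all fibers and all sublevel sets of $\Phi$ are path connected.
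\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
In the analytic setting, let \eqref{eq:arch} hold for some $k\in[L-1]$. Then $\Phi$ has no spurious valley. If $\sigma'>0$, every critical point is either a global minimum or is joined in its fiber to a point with non-zero gradient.
\end{corollary}
\begin{proof}
The first claim follows from Lemma~\ref{lem:examples} and part 2. If the point $\theta'$ of part 1 is critical, then \eqref{eq:bp} and \eqref{eq:ranks} give $\Delta_{k+1}=0,\dots,\Delta_L=0$, as in \citet[Lemma 3.5]{NH17}. Then $\theta'$, and with it $\theta$, is a global minimum.
\end{proof}

Nothing is assumed about the starting point. It may be one of the known suboptimal local minima, its weight matrices may vanish, and in a ReLU network all units may be inactive. Compared with \citet{Nguyen21}, part 3 allows the wide layer at any depth, allows equal widths above it, and covers activations that are neither surjective nor monotone. (The step from $N+1$ to $N$ units merely comes from using the bias of layer $k+1$.) On the other hand, Nguyen and \citet{Li18} do not need piecewise analyticity, and we do.

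\section{Proof of Main Result}\label{sec:proof}

We first keep $G_{k+1}$ fixed and raise the rank of $[F_k,\ones]$ to $N$. If $F_{k-1}$ has distinct rows, it suffices to replace redundant units. Otherwise the lower layers have to pull the merged samples apart. The linear system for $W_{k+1}$ is singular at the moment they separate, so its solution could diverge there. Lemma~\ref{lem:collision} shows that a suitable choice of $N-1$ units prevents this. We then treat the upper layers one at a time.

The first lemma is an abstract form of arguments of \citet{Venturi19} and \citet{Nguyen19,Nguyen21}.

\begin{lemma}\label{lem:exchange}
Let $\phi:\RR^q\to\RR^N$ be continuous, let $H\in\RR^{N\times n'}$, and let $S$ be the set of all $(\omega_1,\dots,\omega_n,W,b)$ with $[\phi(\omega_1),\dots,\phi(\omega_n)]W+\ones b^T=H$. By the span of a point of $S$ we mean the span of $\ones,\phi(\omega_1),\dots,\phi(\omega_n)$.
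\begin{enumerate}
\item If the span $V$ of $\ones$ and $\phi(\RR^q)$ has dimension at most $n+1$, then every point of $S$ is joined in $S$ to a point with span $V$.
\item Two points with the same span, of dimension at most $n$, are joined in $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call unit $j$ \emph{redundant} if $\phi(\omega_j)$ is a linear combination of $\ones$ and the other features. For fixed $\omega$ the admissible $(W,b)$ form an affine space. If $j$ is redundant, this space contains a point at which row $j$ of $W$ vanishes. After moving there, we can move $\omega_j$ to any value without leaving $S$.

1. If the span is not $V$, its dimension is at most $n$, so some unit is redundant. Replace its feature by one outside the span, and repeat.

2. Let $\omega,\omega'$ be the units of the two points. Choose $B'\subset[n]$ such that $\ones$ and $(\phi(\omega'_j))_{j\in B'}$ form a basis of the common span. Suppose that $\omega$ and $\omega'$ agree on $A\subset B'$, and let $j\in B'\setminus A$. Extend $A$ to a set $B$ that indexes such a basis for $\omega$. Since $|B|\le n-1$, there is a unit outside $B$, and it is redundant. If $j\in B$, move that unit to $\omega_j$. Now $j$ is redundant in either case, and we move $\omega_j$ to $\omega'_j$. The span is unchanged, and the units agree on $A\cup\{j\}$. Once they agree on $B'$, all other units are redundant and can be matched as well. Finally move $(W,b)$ along a segment.
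\end{proof}

The next lemma is the key step. Differentiating with respect to the weights to produce polynomials is a device from approximation theory \citep{Leshno93}. Here we apply it over a ring of power series.

\begin{lemma}\label{lem:collision}
Let $\sigma$ satisfy Assumptions~\ref{ass} and let $n\ge N-1$. Let $z_1(t),\dots,z_N(t)\in\RR^q$ be given by convergent power series for small $t\ge0$. Suppose that rows $i$ and $j$ of $H\in\RR^{N\times n'}$ agree whenever $z_i(0)=z_j(0)$. Then there are fixed units $(w_j,v_j)_{j=1}^n$ and continuous $W(t),b(t)$ on some interval $[0,\epsilon]$, $\epsilon>0$, such that
\[
\big[\sigma(w_j^Tz_i(t)+v_j)\big]_{i,j}\,W(t)+\ones b(t)^T=H .
\]
\end{lemma}
\begin{proof}
Let $\cO$ be the ring of real convergent power series in $t$. It is a local principal ideal domain whose non-zero ideals are the $t^s\cO$. Any $a\in\cO$ is monotone for small $t\ge0$ and so stays in one analytic piece of $\sigma$. Hence $\sigma(a(t))$ agrees for small $t\ge0$ with an element of $\cO$. Let $M\subseteq\cO^N$ be the submodule generated by $\ones$ and all vectors $\phi_{w,v}=(\sigma(w^Tz_i(t)+v))_{i=1}^N$.

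By the Smith normal form, $\cO^N$ has a basis $e_1,\dots,e_N$ such that $M$ has a basis $t^{s_1}e_1,\dots,t^{s_\rho}e_\rho$ with $\rho\le N$. Consequently
\begin{equation}\label{eq:closed}
M=\bigcap_{s\ge1}\big(M+t^s\cO^N\big),\qquad \dim_\RR M/tM\le N .
\end{equation}
As $\ones\notin tM$, its class can be extended to a basis of $M/tM$ by the classes of at most $N-1$ vectors $\phi_{w,v}$. By Nakayama's lemma, these vectors and $\ones$ generate $M$. It therefore suffices to show that every column $h$ of $H$, viewed as a constant vector, lies in $M$. Its coefficients in $\cO$ then supply $W(t)$ and $b(t)$, and unused units get outgoing weight zero.

Suppose first that $\sigma$ has a non-polynomial piece. Fix $s$, and let $M_s$ be the image of $M$ in the finite-dimensional real vector space $\cO^N/t^s\cO^N$. Given a multi-index $\beta$, choose $v$ in the interior of that piece with $\sigma^{(|\beta|)}(v)\ne0$. For $w$ near $0$, the class of $\phi_{w,v}$ is a smooth function of $w$ with values in the subspace $M_s$. Its derivative $\partial_w^\beta$ at $w=0$, which is the class of $\sigma^{(|\beta|)}(v)\,(z_i(t)^\beta)_i$, thus lies in $M_s$. So $(P(z_i(t)))_i\in M+t^s\cO^N$ for every polynomial $P$. By Hermite interpolation and the hypothesis on $H$, we can choose $P$ such that $P-h_i$ vanishes to order $s$ at $z_i(0)$ for all $i$. This gives $h\in M+t^s\cO^N$ for every $s$, and $h\in M$ by \eqref{eq:closed}.

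Now let $\sigma(u)=\max\{u,\alpha u\}$. Choose $w$ such that $w^Tz$ separates the distinct points among the $z_i(0)$. For $v<v'$, the function $\sigma(u-v)-\sigma(u-v')$ equals $\alpha(v'-v)$ for $u\le v$ and $v'-v$ for $u\ge v'$. Place $[v,v']$ strictly inside each gap between consecutive values $w^Tz_i(0)$. This produces vectors in $M$ that are constant in $t$, and $h$ is a linear combination of these vectors and $\ones$.
\end{proof}

We turn to the layers below the wide one. For a set $E$ of pairs of samples, let $U_E$ be the open set of all $u=(W_l,b_l)_{l=1}^{k-1}$ for which rows $i$ and $j$ of $F_{k-1}$ differ whenever $\{i,j\}\in E$. Write $U$ if $E$ consists of all pairs. For $k=1$ each of these sets is a single point.

\begin{lemma}\label{lem:lower}
Under Assumptions~\ref{ass}, $U$ is non-empty, and it is dense unless $\sigma$ is ReLU. If $n_l\ge2$ for $1\le l<k$, then every $U_E$ is connected.
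\end{lemma}
\begin{proof}
Consider one layer with fixed inputs. Call a unit \emph{separating} if it takes different values at different inputs. The pre-activations of a unit at two different inputs can be varied independently. So if $\sigma$ is constant on no interval, the separating units form an open dense set. For ReLU they are dense among the units with positive pre-activations, and raising the bias brings any unit into that set without making two different values equal. The first claim follows layer by layer.

Now let the layer have at least two units, and let its inputs differ on the pairs in $E$. Fix a separating unit $\omega^*$. Start from any parameters of the layer whose outputs differ on $E$. By the above we can make the first unit separating while the outputs stay different on $E$. Then we move the second unit to $\omega^*$, and afterwards all the others. So these parameters form a non-empty connected set. Forgetting the last layer is therefore an open continuous surjection, with connected fibers, between the sets $U_E$ of consecutive depths. The domain of such a map is connected if its image is, and the claim follows by induction.
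\end{proof}

\begin{lemma}\label{lem:wide}
Under the hypotheses of Theorem~\ref{th:main}, let $S_H$ be the set of parameters of the first $k+1$ layers with $G_{k+1}=H$. Every point of $S_H$ is joined in $S_H$ to a point with $\rank[F_k,\ones]=N$. If $n_k\ge N$ and $n_l\ge2$ for $1\le l<k$, then $S_H$ is path connected.
\end{lemma}
\begin{proof}
For $k=0$ the rank is $N$ by hypothesis and $S_H$ is an affine space. Let $k\ge1$, and let $E$ consist of the pairs on which the rows of $H$ differ. The first $k-1$ layers of any point of $S_H$ lie in $U_E$. For $u\in U_E$, let $S(u)$ be the set of points of $S_H$ with lower part $u$, and let $\nu(u)$ be the number of distinct rows of $F_{k-1}$. By Lemma~\ref{lem:collision} with constant $z_i$, the possible features of layer $k$ span, together with $\ones$, a space of dimension $\nu(u)$. Lemma~\ref{lem:exchange} now gives two facts.
\begin{enumerate}
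\item[(i)] If $u\in U$, every point of $S(u)$ is joined in $S(u)$ to a point with $\rank[F_k,\ones]=N$.
\item[(ii)] If $\nu(u)\le n_k$, then $S(u)$ is path connected.
\end{enumerate}

Let $u(t)$, $0\le t\le1$, be a polygonal path in $U_E$. On either side of any $t_0$, the rows of $F_{k-1}$ are convergent power series in $|t-t_0|$. So Lemma~\ref{lem:collision} provides a continuous choice of a point of $S(u(t))$ on $[t_0-\epsilon,t_0]$, and another on $[t_0,t_0+\epsilon]$. Suppose that $S(u(t))$ is path connected for all $t\le t_1$. Then the path component of $S_H$ that contains $S(u(t))$ is locally constant in $t$, and hence constant on $[0,t_1]$.

If $n_k\ge N$, this applies with $t_1=1$ by (ii). A connected open set is polygonally connected, so Lemma~\ref{lem:lower} gives the second claim.

For the first claim we may assume by (i) that the lower part $u(0)$ of the given point is not in $U$. By Lemma~\ref{lem:lower} there is a polygonal path in $U_E$ from $u(0)$ to $U$. Let $t_1=\inf\{t:u(t)\in U\}$. Since $U$ is open, $t_1<1$ and $\nu(u(t))\le N-1\le n_k$ for all $t\le t_1$. Thus the given point is joined to every point of $S(u(t_1))$. The continuous choice to the right of $t_1$ leads on to some $S(u(t))$ with $u(t)\in U$, where (i) applies.
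\end{proof}

A layer of the pyramid is the map
\[
\mu(G,W,b)=\sigma(G)W+\ones b^T,\qquad G\in\RR^{N\times n},\quad W\in\RR^{n\times n'},\quad n\ge n'.
\]
Shrinking $J$ if necessary, write $J=(c-\rho,c+\rho)$. For ReLU and leaky ReLU take $J=(0,2)$. A \emph{branch} is an interval on which $\sigma$ is strictly monotone and whose image contains $J$. Call $(G,W,b)$ \emph{good} if $\rank W=n'$ and all entries of $\sigma(G)$ lie in $J$. Like \citet{Nguyen19} and \citet{Petzka21}, we invert the pyramid layer by layer. We use a separate branch for each entry, so $\sigma$ need not be monotone.

\begin{lemma}\label{lem:upper}
Let $\sigma$ satisfy Assumptions~\ref{ass}.
\begin{enumerate}
\item Every triple is joined to a good triple by a path on which $\mu$ is constant.
\item If $(G,W,b)$ is good, every path $H(t)$ starting at $\mu(G,W,b)$ is the image under $\mu$ of a path of good triples starting at $(G,W,b)$.
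\item If $\rank[H,\ones]\le n$, then $\mu^{-1}(H)$ is path connected and contains a triple with $\rank[G,\ones]\le n$.
\end{enumerate}
\end{lemma}
\begin{proof}
For ReLU, first move any negative entries of $G$ to $0$. Now every entry of $G$ lies in a branch, and we fix one for each entry. Write $\sigma(G)=c\ones\ones^T+A$. A continuous change of $A$ is realized by a continuous change of $G$, as long as each $c+A_{ij}$ stays in the image of its branch. For $\lambda>0$, the substitution
\begin{equation}\label{eq:scale}
(A,W,b)\mapsto\big(\lambda A,\;W/\lambda,\;b+c(1-1/\lambda)W^T\ones\big)
\end{equation}
preserves $(c\ones\ones^T+A)W+\ones b^T$.

1. Decrease $\lambda$ from $1$ until the rescaled $A$ has Frobenius norm less than $\rho$. This is allowed because the image of each branch is an interval containing $c$. Let $Q=WW^+$ be the orthogonal projection onto the range of $W$, and move $A$ along a segment to $AQ$. This preserves $AW$ and the norm bound, and afterwards
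\begin{equation}\label{eq:proj}
A=AWW^+.
\end{equation}
Since $n\ge n'$, there is a matrix $V$ with $QV=0$ that is injective on $\ker W$. Then $AV=0$ and $\rank(W+V)=n'$. The path $(W+tV,\,b-tcV^T\ones)$, $0\le t\le 1$, preserves $\mu$ and ends at a good triple.

2. Put $A(t)=A+(H(t)-H(0))W^+$. As $W^+W$ is the identity, $(c\ones\ones^T+A(t))W+\ones b^T=H(t)$. Choose $\rho'$ with $\max_{ij}|A_{ij}|<\rho'<\rho$, and apply \eqref{eq:scale} to $(A(t),W,b)$ with
\[
\lambda(t)=\rho'/\max\{\rho',\,\max\nolimits_{ij}|A_{ij}(t)|\}.
\]
Then $\lambda(0)=1$, and all entries $c+\lambda(t)A_{ij}(t)$ lie in $J$.

3. The set $\mu^{-1}(H)$ is non-empty by parts 1 and 2, and each of its points is joined in it to one satisfying \eqref{eq:proj}. At such a point, $AW=H-\ones(b+cW^T\ones)^T$ and \eqref{eq:proj} show that $[\sigma(G),\ones]$ and $[H,\ones]$ have the same column space. Any two such points are joined by Lemma~\ref{lem:exchange}.2, applied with $\phi=\sigma$ and the columns of $G$ as units. Moreover, one of their units is redundant, so the corresponding column of $G$ can be moved to zero.
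\end{proof}

\paragraph{Proof of Theorem~\ref{th:main}}
For $l\in[k+1,L]$, call a parameter of the first $l$ layers \emph{regular} if $\rank[F_k,\ones]=N$ and $(G_{j-1},W_j,b_j)$ is good for all $j\in[k+2,l]$. We prove three statements by induction on $l$.
\begin{enumerate}
\item[$(A_l)$] Every parameter is joined to a regular one by a path on which $G_l$ is constant.
\item[$(B_l)$] Every path that starts at the value of $G_l$ at a regular parameter lifts to a path of regular parameters starting there.
\item[$(C_l)$] Under the hypotheses of part 3, the set $\{G_l=H\}$ is path connected if $l=k+1$ or $\rank[H,\ones]\le n_{l-1}$.
\end{enumerate}
Lemma~\ref{lem:wide} gives $(A_{k+1})$ and $(C_{k+1})$. For $(B_{k+1})$, add $[F_k,\ones]^+(H(t)-H(0))$ to the stacked weights and biases of layer $k+1$.

Let $l\ge k+2$. By $(A_{l-1})$ we can make the first $l-1$ layers regular without changing the triple $(G_{l-1},W_l,b_l)$. By $(B_{l-1})$, any path of this triple is then realized by a path of parameters whose first $l-1$ layers stay regular. So $(A_l)$ and $(B_l)$ follow from parts 1 and 2 of Lemma~\ref{lem:upper}. For $(C_l)$, part 3 of that lemma lets us move two given parameters within $\{G_l=H\}$ until they share a triple with $\rank[G_{l-1},\ones]\le n_{l-1}$. Either $l-1=k+1$ or $n_{l-1}\le n_{l-2}$, so $(C_{l-1})$ joins them.

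Part 1 is $(A_L)$ together with $(B_L)$. In particular $G_L$ is onto, so $\inf\Phi=\inf\Lambda$. If $\Lambda$ has a minimizer, Assumption~\ref{ass}.3 gives a non-increasing path from $G_L(\theta)$ to a minimizer, and we lift it. Otherwise we apply the assumption successively to the terms of a minimizing sequence and lift the paths one after another. This proves part 2.

For part 3, all fibers are path connected by $(C_L)$, because $k=L-1$ or $\rank[H,\ones]\le m+1\le n_{L-1}$. By part 1 and Assumption~\ref{ass}.3, any two parameters can be moved into a common fiber without increasing the loss. Hence every sublevel set is path connected. \qed

\section{The Conditions on the Number of Hidden Units Cannot Be Relaxed}

It is natural to ask whether fewer units would do, or whether the widths may grow again after the wide layer. Suboptimal minima with a barrier are known for networks with one hidden layer that is too narrow; see \citet{Sharif20} for ReLU, and \citet{Li18}, who also consider activations adapted to the data. We treat every depth, as well as every violation of the pyramid. The inputs are \emph{in general position} if any $\min\{N,d+1\}$ of them are affinely independent.

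\begin{theorem}\label{th:converse}
Fix inputs in general position and widths $n_0,\dots,n_L$, and let $\Phi=\|F_L-Y\|_F^2$. The following are equivalent.
\begin{enumerate}
\item Condition \eqref{eq:arch} holds for some $k\in[0,L-1]$.
\item For every activation of the analytic setting and every $Y$, the loss $\Phi$ has no spurious valley.
\end{enumerate}
If they fail, there are a bounded analytic $\sigma$ with $\sigma'>0$, labels $Y$, a point $\theta^*$ and $\eta>0$ such that $\min\Phi=0<\Phi(\theta^*)$ and every path from $\theta^*$ to a point of smaller loss reaches the level $\Phi(\theta^*)+\eta$.
\end{theorem}

The activation comes from the following interpolation lemma.

\begin{lemma}\label{lem:interp}
At finitely many nodes $t_1<\dots<t_q$, prescribe strictly increasing values, positive first derivatives and arbitrary second derivatives. Some bounded analytic $\sigma$ with $\sigma'>0$ matches these data.
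\end{lemma}
\begin{proof}
Set $\sigma=P\circ\tanh$. We need a polynomial $P$ with $P'>0$ on $[-1,1]$ that matches data of the same kind at the points $\tanh t_i$. A $C^2$ function with these properties exists: choose as its derivative a positive $C^1$ function with the required values and slopes at the nodes and the required integrals between them. Approximate this function in $C^2[-1,1]$ by polynomials, and correct the errors at the nodes by Hermite interpolation. The corrections tend to zero in $C^2$, so the derivative is eventually positive.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:converse}}
If $d\ge N-1$, general position gives $\rank[X,\ones]=N$. So statement 1 implies statement 2 by Theorem~\ref{th:main}. Suppose that statement 1 fails. There are two cases.
\begin{enumerate}
\item[(A)] $n_l\le N-2$ for all $l\in[0,L-1]$. Put $p=0$.
\item[(B)] There is a largest $k\in[0,L-1]$ with $n_k\ge N-1$. Choose $p\in[k+1,L-1]$ with $n_p<n_{p+1}$.
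\end{enumerate}
In both cases $n_l\le N-2$ for $l\in[p,L-1]$, and in particular $N\ge3$. Choose $w$ such that $g=Xw$ has distinct entries. Choose $r\in\RR^N$ with no zero entry, orthogonal to $\ones$ and $g$, and in case (A) to all columns of $X$. This is possible because any $d+2$ inputs in case (A), and any three entries of $g$ in case (B), have an affine dependence with non-zero coefficients. A generic combination of these dependences will do.

\emph{Step 1: the point $\theta^*$.}
Put $W_1=w\ones^T$. For $l\ge2$ put $W_l=\ones\ones^T/n_l$, so that $W_l\ones=\ones$. There is one exception: in case (B), let $W_{p+1}$ have rank $n_p$, no zero column, and $W_{p+1}\ones=0$. Generic rows in $\ones^\perp$ achieve this, since $n_p<n_{p+1}$.

We choose $b_l$ and $F_l$ for $l=1,\dots,L$ in turn. We maintain that each column of $F_{l-1}W_l$ lies in $r^\perp$ and has distinct entries, which is true for $l=1$. Choose $b_l$ so that the entries of each column of $G_l$ exceed by at least $2$ those of all earlier columns, in this and in lower layers. Put $F_L=G_L$. For $l<L$, let $F_l$ be a perturbation of $G_l$ with columns in $r^\perp$ which changes each entry by less than $1/2$ and preserves the order within each column. For a generic such perturbation:
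\begin{itemize}
\item each column of $F_lW_{l+1}$ has distinct entries, since $g\in r^\perp$ and $W_{l+1}$ has no zero column;
\item $[F_l,\ones]$ has full column rank if $l\ge p$, since $\dim r^\perp=N-1\ge n_l+1$.
\end{itemize}
The prescriptions $\sigma(G_l)=F_l$, $l\in[L]$, define a strictly increasing function on a finite set of nodes.

\emph{Step 2: the labels.}
We choose $Y$ so that $(F_L-Y)_{ij}$ has the sign of $r_i$, and we add nodes which ensure $\min\Phi=0$.

In case (A), put $Y=F_L-\epsilon r\ones^TW_L$ and prescribe
\[
\sigma(Y)=Y,\qquad \sigma(G_{L-1}+T\ones\ones^T)=F_{L-1}-\epsilon r\ones^T+T\ones\ones^T .
\]
For small $\epsilon>0$ and large $T$, the prescribed values are still strictly increasing. Replacing $b_{L-1}$ by $b_{L-1}+T\ones$ and $b_L$ by $b_L-TW_L^T\ones$ gives zero loss.

In case (B), prescribe $\sigma(t^\pm)=y^\pm$, where $t^+,y^+$ lie above and $t^-,y^-$ below all earlier nodes and values. Let $v_i=t^-$ if $r_i>0$ and $v_i=t^+$ otherwise, and put $Y=\sigma(v\ones^T)$. For any $\sigma$ as in Lemma~\ref{lem:interp}, Theorem~\ref{th:main} shows that the subnetwork with widths $n_0,\dots,n_k,1,\dots,1$ attains $G_L=v$. Copying its output unit $m$ times gives zero loss.

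\emph{Step 3: the derivatives.}
Prescribe $\sigma'((G_L)_{ij})=r_i/(2(F_L-Y)_{ij})>0$, and $\sigma'=1$ at all other nodes. Prescribe $\sigma''((G_l)_{ij})=Kr_i$ for all $l$, and $\sigma''=0$ at the remaining nodes. For each $K$, Lemma~\ref{lem:interp} provides an activation. By \eqref{eq:bp}, at $\theta^*$ we have
\begin{equation}\label{eq:delta}
\Delta_l=r\ones^T\qquad\text{for } l\in[p+1,L].
\end{equation}

\emph{Step 4: a critical point of a reduced problem.}
In case (A), let $\cM$ be the linear space of all matrices $XW+\ones b^T\in\RR^{N\times n_1}$. In case (B), let $\cM=\{G\in\RR^{N\times n_{p+1}}:\rank(\Pi G)\le n_p\}$, where $\Pi$ is the orthogonal projection onto $\ones^\perp$. The set $\cM$ is closed and contains $G_{p+1}(\theta)$ for every $\theta$. So $\Phi(\theta)=\Psi(\pi(\theta))$, where
\[
\pi(\theta)=\big(G_{p+1},(W_l,b_l)_{l\ge p+2}\big)\in\cM\times\RR^q
\]
and $\Psi$ is the loss computed from these variables. Near $\xi^*=\pi(\theta^*)$, the set $\cM\times\RR^q$ is a smooth manifold. In case (B) this holds because $\Pi G_{p+1}=\Pi F_pW_{p+1}$ has rank exactly $n_p$. The tangent vectors of $\cM$ there are
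\[
\dot FW_{p+1}+F_p\dot W+\ones\dot b^T,
\]
where the first term is absent in case (A). They are orthogonal to $r\ones^T$, because $r^T[F_p,\ones]=0$ and, in case (B), $W_{p+1}\ones=0$. For $l\ge p+2$ we have $[F_{l-1},\ones]^T\Delta_l=0$ by \eqref{eq:delta}. Hence $\xi^*$ is a critical point of $\Psi$ on this manifold.

\emph{Step 5: the barrier.}
Fix a chart at $\xi^*$ that does not depend on $K$. By the chain rule, the Hessian form of $\Psi$ is $Q_0+KQ_1$, where $Q_0$ does not depend on $K$ and
\[
Q_1(\dot\xi)=\sum_{l=p+1}^L\sum_{i,j} r_i\,\frac{\partial\Psi}{\partial (F_l)_{ij}}\,(\dot G_l)_{ij}^2 .
\]
Here $\dot G_l$ is the derivative of $G_l$ in the direction $\dot\xi$. The partial derivative equals $r_i$ for $l<L$ and $2(F_L-Y)_{ij}$ for $l=L$, so all coefficients are positive. If $Q_1(\dot\xi)=0$, then $\dot G_l=0$ and $\dot F_l=0$ for all $l\ge p+1$. For $l\ge p+2$ this gives $F_{l-1}\dot W_l+\ones\dot b_l^T=0$, and full column rank yields $\dot W_l=0$ and $\dot b_l=0$. Thus $Q_1$ is positive definite, and for large $K$ the point $\xi^*$ is a strict local minimum of $\Psi$.

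On a small closed ball around $\xi^*$ in $\cM\times\RR^q$ we therefore have $\Psi\ge\Psi(\xi^*)$. By compactness, $\Psi\ge\Psi(\xi^*)+\eta$ on its boundary, for some $\eta>0$. If a path leads from $\theta^*$ to a point of smaller loss, its image under $\pi$ has to cross this boundary. \qed

\medskip
In case (A) the map $\pi$ is a linear isomorphism, so $\theta^*$ is a non-degenerate suboptimal local minimum. In particular, $N-1$ cannot be replaced by $N-2$ in Theorem~\ref{th:nh} either. Case (B) shows that a single increase in width after the last wide layer can create a barrier, however wide that layer is.

The activation in Theorem~\ref{th:converse} depends on the inputs and the architecture. The width $N-1$ is also sharp for a standard activation of the analytic setting. The following is a smooth counterpart of the ReLU result of \citet{Sharif20}.

\begin{proposition}
Let $\sigma(t)=\log(1+e^t)$, let $N\ge4$ be even, and let $x_1<\dots<x_N$ be real. For the widths $(1,N-2,1)$ there is $y\in\RR^N$ such that $\|G_2-y\|^2$ has a spurious valley.
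\end{proposition}
\begin{proof}
Let $h$ interpolate linearly between the values $h(x_i)=1$ for odd $i$ and $h(x_i)=0$ for even $i$, and let it be constant on either side of $[x_1,x_N]$. Let $r_i$ be the jump of $h'$ at $x_i$, and put $\varepsilon_i=(-1)^i$. Then $\varepsilon_ir_i>0$, $r^T\ones=0$, and
\[
\sum_i r_i(x_i-s)_+=h(s),\qquad \sum_i r_i(s-x_i)_+=h(s)-1 .
\]
Index the hidden units by $j=2,\dots,N-1$. For $\tau>0$ put
\[
\psi_j(s,\tau)_i=\tau\sigma\big(\varepsilon_j(x_i-s)/\tau\big)=\big(\varepsilon_j(x_i-s)\big)_++\tau\log\big(1+e^{-|x_i-s|/\tau}\big),
\]
and extend this continuously to $\tau=0$. There is $\kappa>0$ such that, uniformly for small $u=|s-x_j|$,
\[
\varepsilon_j\,r^T\psi_j(s,\tau)\ge\kappa\big(u+\tau\log(1+e^{-u/\tau})\big)-o(\tau)\ge\kappa\max\{u,\tau\log2\}-o(\tau).
\]
So the left side, which vanishes at $u=\tau=0$, is positive for all other small $u$ and $\tau$.

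Consider the outputs $f=c\ones+\sum_ja_j\psi_j(s_j,\tau_j)$. Let $\xi^*$ be the point with $c=0$, $a_j=\varepsilon_j$, $s_j=x_j$ and $\tau_j=0$, and let $f^*$ be its output. For $y=f^*-Kr$ with $K>0$, the loss is
\[
K^2\|r\|^2+2K\,r^Tf+\|f-f^*\|^2 .
\]
Near $\xi^*$ we have $r^Tf\ge0$, with equality only if $s_j=x_j$ and $\tau_j=0$ for all $j$. The vectors $\ones$ and $\psi_j(x_j,0)$ are linearly independent, since their piecewise linear interpolants have distinct interior kinks. Hence $\xi^*$ is a strict local minimum on $\{\tau_j\ge0\}$, with value $K^2\|r\|^2$.

As in Step 5, a small ball around $\xi^*$ is enclosed by a barrier. Its points with all $\tau_j>0$ parametrize softplus networks whose input weights $\varepsilon_j/\tau_j$ are bounded away from zero. So a non-increasing path of networks that starts close enough to $\xi^*$ stays in the ball, and its loss never falls below $K^2\|r\|^2$. Finally, fix a network output with $r^Tf<0$, for instance a single unit as above with $a_j=-\varepsilon_j$. For large $K$ its loss is less than $K^2\|r\|^2$.
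\end{proof}

\section{Discussion}

One layer of $N-1$ units followed by a pyramid is enough for descent from every point, including the degenerate and low rank points that Theorem~\ref{th:nh} leaves out. For inputs in general position, no other architecture has this property for all labels and all activations considered by Nguyen and Hein. Our results concern the existence of paths. These may contain long stretches of constant loss, so they do not imply that gradient descent converges. We also leave open which architectures outside \eqref{eq:arch} are free of spurious valleys for one fixed activation such as the sigmoid.

\end{document}
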